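\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ssum}{\sideset{}{^*}\sum}
\newcommand{\pf}{\noindent{\bf Proof}\ }

\begin{document}

\title{\bf Critical Exponents and the Sign of the Overlap in Dense and Diluted
Mean Field Spin Glasses, Down to the Critical Window}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Sherrington-Kirkpatrick model and the diluted Viana-Bray model
(Poisson graph, symmetric couplings with all exponential moments) in a centered
Gaussian field of variance $x$. Let $\tau$ be the distance from the critical
point, positive at low temperature, and let $q_*$ be the largest root of
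$2q^2=2\tau q+x$. We let $\tau,x\to0$ and $N\to\infty$ together, at any rates such
that $Nq_*^3\to\infty$ and $\tau\ge-O(\sqrt x)$. If $Nxq_*\to y^2\in[0,\infty]$, we
prove that the overlaps $q_{ab}/q_*$ converge, with all their moments, to products
$s_as_b$ of random signs. Given a Gaussian variable $z$, these signs are independent
with mean $\tanh(yz)$. In this regime we thus obtain the equation of state, the
exponent and the amplitude of every gauge invariant overlap monomial, and the
profile of the transition to positive overlaps. We also find the exponents and the
amplitudes of all the even multi-overlaps. No perturbation of the Hamiltonian and no
average over the temperature appear in the statements, and the threshold
$Nq_*^3\to\infty$ cannot be lowered.
\end{abstract}

\section{Introduction}

The free energy of mean field spin glasses is known both in the dense case
\cite{tal} and, since recently, in the diluted one \cite{oai,pan}. These formulas
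concern the limit $N\to\infty$ at a fixed temperature. They do not say how order
appears in a large finite system as it leaves the critical point.

Agostini, Barra and De Sanctis \cite{abd} studied the onset of order in the
Sherrington-Kirkpatrick (SK) model by adding a Gaussian field with variance of order
$1/N$. They observed that such a field makes the mean overlap positive at low
temperature. Assuming a power law and truncating a cavity expansion, they also found
that the correlation functions of degree $d=2,3,4,\dots$ scale like $\tau^d$, where
$\tau=(\beta^2-1)/2$. The amplitudes were left undetermined. The same scheme was
applied in \cite{bdf} to the multi-overlaps of the Viana-Bray (VB) model \cite{vb}.

On the low temperature side, the rigorous results on the SK overlap concern the two
ends of the range of $\tau$. At fixed $\tau>0$, Aronow and Lopatto \cite{al}
identify the limiting overlaps in terms of the Parisi measure, whose support is
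described in \cite{lop}. At $\tau=0$, Du and Huang \cite{dh1,dh2} show that the
overlap has order $N^{-1/3}$ and find its law, by a comparison with the spherical
model. Cheng, Liu, Shao and Xu \cite{clsx} extend the comparison of the partition
functions, in zero field, up to $\tau=o(N^{-1/4})$. That method rests on the rotation
invariance of Gaussian matrices, which a sparse graph does not have. For the VB
model, the high temperature phase was settled by Guerra and Toninelli \cite{gt}.

Here we treat the whole range $N^{-1/3}\ll\tau\ll1$, and its extension to a small
field, in both models. The analogous result for random graphs is the theorem of
Bollob\'as and {\L}uczak on the barely supercritical giant component
\cite{bol,luc}. Under the assumptions (\ref{A}) and (\ref{R}) below we establish
\begin{enumerate}
\item the concentration of the modulus of the overlap at the root $q_*$ of an
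explicit equation of state;
\item the transition from a symmetric to a positive overlap, as a function of the
single variable $Nxq_*$;
\item the exponents proposed in \cite{abd}, with universal amplitudes;
\item the exponents of the even multi-overlaps, with amplitudes that depend on the
dilution.
\end{enumerate}

As in \cite{abd}, the tools are a cavity expansion and an infinitesimal field.
Neither the Parisi formula nor random matrix theory is used. The field turns the
first cavity equation into a differential inequality, which plays the role of the one
of Aizenman and Barsky in percolation \cite{ab} and gives the sharp constant. The
diluted model is reached by an interpolation that is accurate enough to transport
large deviation bounds.

Section \ref{def} contains the definitions and the statements. In section
\ref{scale} we bound the overlap and justify the expansion. Section \ref{state}
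proves the main theorem away from the critical window by a logarithmic factor.
Section \ref{indices} removes this factor and treats the multi-overlaps, and section
\ref{final} lists what is left open.

\section{Model, notations, main results}\label{def}

Let $\gamma,x\ge0$ and let $\Pi$ be a finite symmetric measure on $\mathbb R$. All
three may depend on $N$. Each ordered pair of sites carries an independent Poisson
process of couplings with intensity $\Pi/(2N)$, and we list all these bonds as
$(J_e,i_e,j_e)$. With independent unit Gaussians $g_{ij},g_i$, the Boltzmann factor
of $\sigma\in\{-1,1\}^N$ is
$$
B(\sigma)=e^{\sqrt\gamma H(\sigma)-N\gamma/4}\,
e^{\sqrt x\sum_ig_i\sigma_i-Nx/2}\prod_e\frac{e^{J_e\sigma_{i_e}\sigma_{j_e}}}{\cosh J_e},
\qquad H(\sigma)=\sum_{i,j}\frac{g_{ij}\sigma_i\sigma_j}{\sqrt{2N}} .
$$
We put $Z=2^{-N}\sum_\sigma B(\sigma)$ and $F=\E\ln Z$, so that $\E Z=1$ and
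$F\le0$. The SK model is $\gamma=\beta^2$, $\Pi=0$. The VB model with mean degree
$\Delta$ and couplings $J$ has $\gamma=0$ and $\Pi=\Delta\cdot{\rm Law}(\beta J)$.
We always assume
\begin{equation}\label{A}
\sup_N\int J^2e^{p|J|}\,d\Pi(J)<\infty\quad\hbox{for every }p .
\end{equation}

We write $\Omega$ for the Gibbs average over any number of replicas and
$\la\cdot\ra=\E\Omega(\cdot)$, with $L^p$ norms $\|\cdot\|_p$. The letters $T,U,V$
denote sets of replicas of even cardinality, and
$q_T=N^{-1}\sum_i\prod_{a\in T}\sigma_i^a$. We abbreviate $q=q_{12}$. With
$\theta=\tanh J$, define
$$
\lambda=\lambda_2=\gamma+\int\theta^2d\Pi,\qquad
\lambda_k=\int\theta^kd\Pi\quad(k=4,6,\dots),\qquad \tau=\frac{\lambda-1}2 .
$$
The critical point is $\tau=x=0$. Let $q_*$ be the largest root of
\begin{equation}\label{eos}
2q_*^2=2\tau q_*+x .
\end{equation}
We consider any sequence of models with $N\to\infty$ and, for some fixed $K_0\geq0$,
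\begin{equation}\label{R}
\tau\to0,\qquad x\to0,\qquad \tau\ge-K_0\sqrt x,\qquad Nq_*^3\to\infty .
\end{equation}
The third condition is automatic if $\tau\ge0$, and it makes $q_*$ comparable to
$|\tau|+\sqrt x$.

\begin{theorem}\label{main}
Assume (\ref{A}), (\ref{R}) and $Nxq_*\to y^2$, with $y\in[0,\infty]$. Then
$$
(q_{ab}/q_*)_{a<b}\longrightarrow(s_as_b)_{a<b}
$$
in law and with all joint moments. Here $z$ is a unit Gaussian and, given $z$, the
$s_a$ are independent signs with mean $\tanh(yz)$. In particular $q/q_*\to1$ if and
only if $y=\infty$.
\end{theorem}

\begin{corollary}
Let $\phi$ be a monomial of degree $d$ in the $q_{ab}$, in which exactly $2j$
replicas occur an odd number of times. Under the same assumptions,
$$
q_*^{-d}\la\phi\ra\longrightarrow\E\tanh^{2j}(yz).
$$
\end{corollary}
The cases $j=0$ and $j=1$ are the filled and the fillable monomials of \cite{abd}.
Since $N$ may grow arbitrarily fast, the thermodynamic limit is included. For
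instance, in the SK model or in a given VB model with a finite critical $\beta$,
\begin{align*}
&\lim_{\tau\downarrow0}\limsup_{N}|\tau^{-d}\la\phi\ra-1|=0
&&(x=0,\ \phi\hbox{ filled}),\\
&\lim_{x\downarrow0}\limsup_N\la|q\sqrt{2/x}-1|\ra=0&&(\tau=0),\\
&\lim_{\tau\downarrow0}\limsup_{x\downarrow0}\limsup_N\la|q/\tau-1|\ra=0 .
\end{align*}

Define $c_1=1$ and, for $k\ge2$,
$$
(1-\lambda_{2k})c_k=\sum_\pi\prod_{U\in\pi}\lambda_{|U|}c_{|U|/2},
$$
where $\pi$ runs over the partitions of $\{1,\dots,2k\}$ into at least two blocks,
all even. For example $c_2=3\lambda^2/(1-\lambda_4)$.

\begin{theorem}\label{multi}
Assume (\ref{A}) and (\ref{R}). For every $k\ge2$,
$$
\la q_{1\dots2k}^2\ra=(1+o(1))\Big(c_k^2q_*^{2k}+\frac1{N(1-\lambda_{2k})}\Big).
$$
If $Nq_*^{2k}\to\infty$, then
$\|q_{1\dots2k}-c_k\,q_{12}q_{34}\cdots q_{2k-1,2k}\|_p=o(q_*^k)$ for all $p<\infty$.
\end{theorem}

\subsection{Some useful results}

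Our expansion parameter is
$$
\rho=|\tau|+\sqrt x+(N^{-1}\ln N)^{1/3},
$$
which is always assumed small. Note that $x\le\rho^2$ and $1/N\le\rho^3$. Constants
$C,c>0$ may depend on the bounds in (\ref{A}), on $K_0$, and on fixed quantities
such as exponents and numbers of replicas. An estimate proved for all sequences in
some regime holds uniformly along paths of models that stay in that regime, and we
use this without comment.

By the Cauchy-Schwarz inequality,
$\lambda_4^2\le\int\theta^2(1-\theta^2)d\Pi\int\sinh^2J\,d\Pi\le C(\lambda-\lambda_4)$.
Hence (\ref{A}) gives
\begin{equation}\label{gap}
\lambda_4\le1-c,\qquad\sum_kk^n\lambda_k\le C_n\quad\hbox{for every }n .
\end{equation}

For $0\le m\le1$ let $\nu(f)=\E[Z^{-m}\Omega(f)]$. Outside subsection \ref{dilute}
we only use $\nu$ with $m=0$, that is $\nu=\la\cdot\ra$. If $f$ depends on the
replicas $1,\dots,n$, a sum like $\sum_{U\subset\{1,\dots,M\},|U|=k}\nu(fq_U^2)$ is,
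by exchangeability, a polynomial in $M\ge n$. We denote by $\sum^*$ its value at
$M=-m$, and do the same for multiple sums. Explicitly, a set made of a subset of
$\{1,\dots,n\}$ and of $n+1,\dots,n+j$ gets the coefficient $\binom{-n-m}j$. These
coefficients add up to $\binom{-m}k$, and their absolute values to at most $C_nk^n$.

The following streaming equation is standard.

\begin{proposition}
Let $\gamma$, $x$ and a scalar factor in front of $\Pi$ depend smoothly on $s$. Then
\begin{align}
\frac{d}{ds}\nu(f)&=\frac N2\sum_k\dot\lambda_k\ssum_{|U|=k}\nu(fq_U^2)
+N\dot x\ssum_{|U|=2}\nu(fq_U),\label{stream}\\
\frac{dF}{ds}&=-\frac N2\sum_k\frac{\dot\lambda_k}k\la q_{1\dots k}^2\ra
-\frac N2\dot x\la q\ra .\label{dF}
\end{align}
Formula (\ref{dF}) also holds if $s$ multiplies all the couplings.
\end{proposition}
\pf An extra bond on $(i,j)$ inserts in $\nu(f)$ the factor
$$
(1+\theta\,\Omega(\sigma_i\sigma_j))^{-n-m}\prod_{a\le n}(1+\theta\sigma_i^a\sigma_j^a).
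$$
Its coefficient of $\theta^k$ produces the starred sum of
$\prod_{a\in U}\sigma_i^a\sigma_j^a$. Odd powers of $\theta$ integrate to zero, and
the series converges by (\ref{gap}). The Gaussian terms contribute to $k=2$, by
integration by parts. For $F$ one expands $\ln(1+\theta\,\Omega(\sigma_i\sigma_j))$.
For the last claim one expands its derivative in $\theta$, after applying the Mecke
formula for Poisson processes. $\Box$

For every integer $p\geq1$,
\begin{equation}\label{mono}
\Omega(q_U^p)=N^{-p}\sum_{i_1,\dots,i_p}\Omega(\sigma_{i_1}\cdots\sigma_{i_p})^{|U|}
\end{equation}
is nonnegative and nonincreasing in $|U|$. Call {\em weight} an even power series
$w=w(q)$ with nonnegative coefficients and $w(0)=1$. By (\ref{mono}) and H\"older's
inequality, applied term by term,
\begin{equation}\label{rearr}
\Omega(wq_U^2)\le\Omega(wq^2),\qquad\Omega(wq_U^2q_V^2)\le\Omega(wq^4).
\end{equation}

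We use the cavity method in the form of \cite{tal}. Let $\epsilon_a=\sigma_N^a$,
$\epsilon_U=\prod_{a\in U}\epsilon_a$ and $\hat q_U=q_U-\epsilon_U/N$. A hat on a
function of the overlaps means that it is evaluated at the $\hat q_U$. Multiply by
$t\in[0,1]$ the variance of the field at site $N$, and the variances and intensities
of the couplings between $N$ and the other sites, keeping $\E Z=1$. The resulting
averages $\nu_t$ satisfy, by the same computation,
\begin{equation}\label{cav}
\frac d{dt}\nu_t(f)=\sum_k\ssum_{|U|=k}\nu_t(f\epsilon_U\kappa_U),\qquad
\kappa_U=\lambda_{|U|}\hat q_U+x\,{\bf 1}_{|U|=2}.
\end{equation}
Under $\nu_0$ the $\epsilon_a$ are fair signs, independent of each other and of the
remaining spins. By (\ref{cav}) and Gronwall's lemma, $\nu_t(f)\le C_n\nu(f)$ if
$f\ge0$ depends on $n$ replicas. Relations (\ref{mono}) and (\ref{rearr}) have the
same form for hatted overlaps, at every $t$.

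Finally we recall two facts on the standard Gaussian measure. Let $\Phi$ be the
Gaussian distribution function. If $X$ is a convex function, then
$t\mapsto\Phi^{-1}(\PP(X\le t))$ is concave \cite{ehr}. In the SK model $\ln Z$ is
convex and its law has no atoms, so its median $\mu$ satisfies
\begin{equation}\label{ehr}
\PP(\ln Z\le\mu-t)\le\PP(\ln Z\ge\mu+t),\qquad t\ge0 .
\end{equation}
This way to bound lower tails comes from \cite{pv}, and it was brought to spin
glasses in \cite{chen}. The second fact is the Brascamp-Lieb inequality \cite{bl}:
multiplying the Gaussian measure by a log-concave density does not increase the
variance of a linear function.

\section{The scale of the order parameter}\label{scale}

This section does not use (\ref{R}).

\subsection{Fractional moments and the critical SK model}

Let $W_r=Z^2\Omega({\bf 1}_{q=r})$. In every model, the Chernoff bound for the
binomial law gives
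\begin{equation}\label{second}
\E W_r\le\exp N(\tau r^2+xr-r^4/12).
\end{equation}
The next lemma is an instance of the interpolation bounds of Guerra and Talagrand
\cite{gue03,tal}.

\begin{lemma}\label{frac}
In the SK model, let $0<m\le1$, $p\ge0$, and let $\eta=|\tau|+\sqrt x+|r|+p$ be
small. Then
\begin{align*}
\frac{\ln\E Z^m}{Nm}&\le-(1-m)\Big[\frac{\tau p^2+xp}2-\frac{2-m}6p^3\Big]+C_m\eta^4,\\
\frac{\ln\E W_r^m}{Nm}&\le G_m(r,p)+C_m\eta^4,
\end{align*}
where $G_m(r,p)=\tau r^2+xr-(1-m)[2(\tau+r)p^2+2xp-\frac43(2-m)p^3]$.
\end{lemma}
\pf Interpolate between $\sqrt\lambda(H(\sigma^1)+H(\sigma^2))$ and
$\sqrt{\lambda p}\sum_iz_i(\sigma_i^1+\sigma_i^2)$, with new unit Gaussians $z_i$. At
two pairs $(1,2)$ and $(3,4)$, the difference of the covariances is
$$
\frac{N\lambda}2\sum_{a=1,2}\ \sum_{b=3,4}(q_{ab}^2-2pq_{ab})\ \ge\ R_1=-2N\lambda p^2 .
$$
On the diagonal it equals $R_0=N\lambda(1+r^2-2p(1+r))$. By integration by parts,
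the derivative of $m^{-1}\ln\E W_r^m$ is at most $\frac12R_0-\frac12(1-m)R_1$. At
the decoupled end we bound ${\bf 1}_{q=r}$ by $e^{Nu(q-r)}$. With $P=\lambda p+x$
this gives
$$
\frac{\ln\E W_r^m}{Nm}\le\frac\lambda2r^2-\lambda p(1+r)+(1-m)\lambda p^2-x-ur+\Psi_m(u),
$$
where $\Psi_m(u)=m^{-1}\ln\E(\cosh u+e^u\sinh^2(z\sqrt P))^m$. Up to terms of degree
four in $(u,P)$, the first three cumulants of $\ln(\cosh u+e^u\sinh^2(z\sqrt P))$ are
$$
P+\tfrac12u^2+uP-\tfrac12P^2-2uP^2+\tfrac23P^3,\qquad 2P^2+4uP^2-4P^3,\qquad 8P^3 .
$$
Therefore
$$
\Psi_m(r-P)=P+\tfrac12r^2-(1-m)\big[P^2+2rP^2-\tfrac43(2-m)P^3\big]+O(\eta^4),
$$
and the choice $u=r-P$ proves the second bound. With one replica the same
interpolation gives the bound
$-\frac12P+\frac14(1-m)\lambda p^2+\frac12\Psi_{m/2}(0)$, whose expansion is the first
one. $\Box$

The next lemma is our starting point. Its first claim is known from \cite{dh1}, and
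a related cubic bound is derived from random matrix estimates in \cite{clsx}. We give
a direct proof, based on the cavity increments of \cite{ass}.

\begin{lemma}\label{crit}
In the SK model at $\tau=x=0$ we have, for some $\alpha>0$,
$$
F\ge-C\ln N,\qquad\E Z^{-1/2}\le N^C,\qquad\la e^{\alpha N|q|^3}\ra\le N^C .
$$
\end{lemma}
\pf We have $\E W_r^{1/2}\le e^{-cN|r|^3}$. For small $|r|$ this follows from
$G_{1/2}(r,2r/3)=-4r^3/27$ and $W_{-r}=W_r$. For the other values it follows from
(\ref{second}).

Since $\E Z=1$, we have $\mu\le\ln2$ and $F\le1+\mu/2$. By (\ref{ehr}) and Markov's
inequality, $\PP(\ln Z\le2\mu-t)\le e^{-t}$ for $t\ge1$. Hence
$\E Z^{-1/2}\le Ce^{2|F|}$, and
$$
\la{\bf 1}_{q=r}\ra\le\E(W_r/Z^2)^{1/8}\le(\E W_r^{1/4}\,\E Z^{-1/2})^{1/2}
\le Ce^{|F|-\alpha N|r|^3}.
$$
It remains to prove that $\ell_N=|F|+\ln N$ is $O(\ln N)$. The last display gives
$\la q^4\ra\le C(\ell_N/N)^{4/3}$.

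Write $F_N(\lambda)$ for the free energy in zero field. Along the cavity
interpolation, $\E\ln Z$ goes from $F_{N-1}(1-1/N)-1/(4N)$ to $F_N(1)$. By
(\ref{cav}) its derivative is
$$
-\tfrac12\nu_t(\epsilon_1\epsilon_2\hat q)=-\tfrac t2\nu_0(\hat q^2)
+t^2\nu_0(\hat q_{12}\hat q_{23}\hat q_{13})+O(\la\hat q^4\ra).
$$
The middle term is the mean trace of the cube of a positive semidefinite matrix, so
it is nonnegative. On the other hand, (\ref{dF}) and (\ref{stream}) on the interval
$[1-1/N,1]$ give
$$
F_{N-1}(1-1/N)-F_{N-1}(1)\ge\tfrac14\nu_0(\hat q^2)-C\la\hat q^4\ra .
$$
The second moments cancel, and we are left with
$$
\ell_N\le\ell_{N-1}+C/N+C(\ell_N/N)^{4/3}.
$$
We know that $\ell_N=o(N)$, because $F_N(\lambda)=o(N)$ for $\lambda<1$ \cite{alr}
and $|F_N'|\le N/4$. So the last term is eventually below $\ell_N/(10N)$, which
yields $\ell_N=O(N^{1/10})$. That term is then summable, and $\ell_N=O(\ln N)$. $\Box$

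\subsection{From the dense to the diluted model}\label{dilute}

We join the SK model with the same $\lambda$ and $x$ (marked SK) to the given model
through the path
\begin{equation}\label{path}
\Big(\lambda-s\int\theta^2d\Pi,\ s\Pi,\ x\Big),\qquad0\le s\le1 .
\end{equation}
Here $\lambda$ is constant, so only sets with $|U|\ge4$ appear in (\ref{stream}).

\begin{lemma}\label{weights}
Let $w$ be a weight with $|w'(r)|\le LN(\rho^2+r^2)w(r)$. For $0\le m\le1$ and all
$|T|\ge4$,
$$
\nu(wq_T^2)\le C_L\,\nu\big(w\,(N^{-1}+\rho^4+q^4)\big).
$$
\end{lemma}
\pf Let $A$ be the supremum over $T$ of the left side, and $D$ the average on the
right side. A set with $|T|\ge6$ contains at least four replicas other than $1,2$.
Integrating them out gives
$$
\Omega(wq_T^2)\le\Omega(w)N^{-2}\sum_{i,j}\Omega(\sigma_i\sigma_j)^4=\Omega(wq_{3456}^2).
$$
So $A$ is attained at some $T\subset\{1,\dots,6\}$ with $|T|=4$. The same inequality
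holds with hats, at every $t$. Moreover $|w-\hat w|\le Cw(\rho^2+q^2)$. Together with
(\ref{rearr}), this gives
$$
\nu_t(\hat w\hat q_U^2)\le C(A+D)\quad(|U|\ge4),\qquad
\nu_t(\hat w\hat q_U^2\hat q_V^2)\le CD\quad(|U|,|V|\geq2).
$$
Put $E=\sqrt{D(A+D)}$ and $f=\hat w\hat q_T$. By the symmetry between sites,
$$
A=\nu(wq_T\epsilon_T)=\nu(f\epsilon_T)+O(E).
$$
As $\nu_0(f\epsilon_T)=0$, we obtain $\nu(f\epsilon_T)$ by integrating (\ref{cav}).
By (\ref{gap}), the sets with $|U|>K$ contribute at most $\eta_K(A+D)$, where
$\eta_K\to0$ as $K\to\infty$. For the other sets, a second use of (\ref{cav}) and the
Cauchy-Schwarz inequality allow us to replace $\nu_t$ by $\nu_0$ at a cost $C_KE$.
Then only $U=T$ is left. By the same estimate it contributes
$\lambda_4\nu_0(\hat w\hat q_T^2)=\lambda_4A+O(E)$. Thus
$A\le(\lambda_4+\eta_K)A+C_KE$. Since $\lambda_4\le1-c$, a large $K$ gives
$A\le CD$. $\Box$

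In the next proof we let the test function vary along the interpolation, as in
Lata{\l}a's argument (see \cite{tal}).

\begin{proposition}\label{tail}
There is $\alpha>0$ such that $\la e^{\alpha N|q|^3}\ra\le e^{CN\rho^3}$ in every model.
In particular $\|q\|_p\le C_p\rho$ for all $p$, and for every $L$ there is $K$ with
\begin{equation}\label{far}
\la e^{LN\rho^2|q|}{\bf 1}_{|q|>K\rho}\ra\le1/N .
\end{equation}
\end{proposition}
\pf Suppose first that $\tau=x=0$, so that $N\rho^4\le C$, and follow (\ref{path}). If
$\mathsf Q$ is a finite measure, $Y>0$ and $\mathsf Q(Y)\ge1$, Jensen's inequality
gives
\begin{equation}\label{entropy}
\mathsf Q(YX)\le\mathsf Q(Y\ln Y)+\mathsf Q(Y)\ln\mathsf Q(e^X).
\end{equation}

{\em Negative moments.} Let $I(s,m)=\E Z^{-m}$, so that $I\ge1$ and
$\partial_mI\ge0$. As $|\binom{-m}k|\le m$, Lemma \ref{weights} with $w=1$ gives
$\partial_sI\le Cm(I+N\nu(q^4))$. Apply (\ref{entropy}) with
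$\mathsf Q=\E[Z^2\Omega(\cdot)]$, $Y=Z^{-m-2}$ and $X=Nq^4/12$. By (\ref{second}),
$\mathsf Q(e^X)\le N+1$, and we obtain
$$
\partial_sI\le C_1m\,\partial_mI+CI\ln N .
$$
Integrate along $m=\frac12e^{-C_1s}$, starting from Lemma \ref{crit}. We find
$\E Z^{-m_1}\le N^C$ for all $s$, with $m_1=\frac12e^{-C_1}$. Consequently
$$
\la{\bf 1}_{q=r}\ra\le\E(W_r/Z^2)^{m_1/4}\le N^C(\E W_r)^{m_1/4},
$$
so that $\la e^{cNq^4}\ra\le N^C$ for all $s$.

{\em The cubic bound.} Now take $m=0$, $w=\cosh(\alpha Nq^3)$ with $\alpha\leq1$, and
$I(s,\alpha)=\la w\ra$. Note that $w\ln w\le\alpha\partial_\alpha w$. Lemma
\ref{weights}, and (\ref{entropy}) with $\mathsf Q=\la\cdot\ra$, $Y=w$, $X=cNq^4$,
give
$$
\partial_sI\le C_2\alpha\,\partial_\alpha I+CI\ln N .
$$
Integrating along $\alpha=\alpha_0e^{-C_2s}$, again from Lemma \ref{crit}, proves the
claim at $\tau=x=0$.

{\em General $\tau$ and $x$.} Move linearly from the critical model
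$(\gamma/\lambda,\Pi/\lambda,0)$ to $(\gamma,\Pi,x)$. By (\ref{stream}) and
(\ref{rearr}), every weight satisfies
$\partial_s\la w\ra\le C_3N\la w(\rho q^2+\rho^3)\ra$. Hence the average of
$\cosh(\alpha Nq^3/2)e^{(1-s)C_3N\rho q^2}$ grows at most by the factor
$e^{C_3N\rho^3}$. At $s=0$ it is at most $e^{CN\rho^3}$, by the critical case. The
last two claims follow by Markov's inequality, since $N\rho^3\ge\ln N$. $\Box$

\begin{corollary}\label{compare}
If $w$ is a weight with $|w'|\le LN\rho^2w$, then
$$
|\ln\la w\ra-\ln\la w\ra^{\rm SK}|\le C_L(1+N\rho^4).
$$
\end{corollary}
\pf By (\ref{far}), $\la wq^4\ra\le(K^4\rho^4+N^{-1})\la w\ra$. Now apply Lemma
\ref{weights} along (\ref{path}). $\Box$

\subsection{The cavity expansion}

Put $\delta_k=\rho^k+N^{-1/2}$. For $|T|\ge4$ let
$$
S_T=\sum_\pi\prod_{U\in\pi}\lambda_{|U|}q_U ,
$$
where $\pi$ runs over the partitions of $T$ into at least two blocks, all even. In
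the next statement $o(\cdot)$ refers to $\rho\to0$.

\begin{proposition}\label{expansion}
{\rm(a)} If $|T|\ge2k$, then $\|q_T\|_p\le C_{k,p}\delta_k$ for all $p$.

\noindent{\rm(b)} If $\phi$ is a monomial of degree $d$ in the $q_{ab}$, then
\begin{equation}\label{sd}
\frac1N\Big\la\frac{\partial\phi}{\partial q_{12}}\Big\ra
+\la\phi\,(x+2\tau q_{12})\ra+\ssum_{c\ne1,2}\la\phi\,q_{1c}q_{2c}\ra=o(\rho^d\delta_2).
\end{equation}
In the SK model the right side is $O(\rho^{d+3})$.

\noindent{\rm(c)} Let $|T|=2k\ge4$. Let $\phi$ be a uniformly bounded function of
finitely many $q_{ab}$, with $|\phi-\hat\phi|\le CN^{-2/3}$. Then
$\|S_T\|_p\le C(\rho^k+\rho N^{-1/2})$ and
\begin{align}
(1-\lambda_{2k})\la\phi q_T^2\ra&=N^{-1}\la\phi\ra+\la\phi q_TS_T\ra+o(\delta_k^2),\label{m1}\\
(1-\lambda_{2k})\la q_TS_T\ra&=\la S_T^2\ra+o(\delta_k^2).\label{m2}
\end{align}
\end{proposition}
\pf Let $f$ depend on a fixed number of replicas, but not on their last spins. Fix
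integers $k\ge2$, $K\ge2k$, $l\geq2$, and an even $p$ with conjugate exponent $p'$.
Write $\nu_1(f\epsilon_T)$ as its value at $t=0$ plus the integral of (\ref{cav}), and
treat each new term in the same way. We stop expanding a term when it has $l$ factors
$\kappa$, or when its newest set has more than $K$ elements.

Each $\hat q_U$ is $O(\rho)$ in every $L^p$, by Proposition \ref{tail} and
(\ref{mono}). For $|U|>K$, its even moments under $\nu_t$ are at most those of
$\hat q_{1\dots2k}$. H\"older's inequality and (\ref{gap}) then give
\begin{multline}\label{iter}
\Big|\la f\epsilon_T\ra-\sum_{j<l}\frac1{j!}
\ssum_{U_1\triangle\cdots\triangle U_j=T}\nu_0(f\kappa_{U_1}\cdots\kappa_{U_j})\Big|\\
\le\|f\|_{p'}\big(C_K\rho^l+\eta_K\|\hat q_{1\dots2k}\|_p
+C_K\rho\|\hat q_{1\dots2k}\|_{2p}\big),
\end{multline}
where $2\le|U_i|\le K$ and $\eta_K\to0$. The second error comes from a large set at
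the first step, the third from a large set at a later step. Both are absent in the SK
model.

(a) The case $k=1$ is known, and by (\ref{mono}) we may take $|T|=2k$. Assume the
claim below $k$ and use (\ref{iter}) with $f=\hat q_T^{p-1}$ and $l=k+1$. When
$j\ge2$ we have $\sum|U_i|\ge2k$, so the product of the $\kappa$'s is $O(\delta_k)$
in $L^p$ by induction. The term $j=1$ is $\lambda_{2k}\nu_0(f\hat q_T)$, and replacing
$\nu_0$ by $\nu_1$ in it costs $C\rho\delta_{k-1}\|f\|_{p'}$. Since
$\la q_T^p\ra=\la q_T^{p-1}\epsilon_T\ra$, the norm $A=\|\hat q_T\|_p$ obeys
$$
A^p\le(\lambda_{2k}+\eta_K)A^p+C_K\delta_kA^{p-1}+CN^{-1}(A+N^{-1})^{p-2}.
$$
For large $K$ this gives $A\le C\delta_k$.

(c) The bound on $S_T$ follows from (a). Take $p=2$ and $l=k+1$ in (\ref{iter}). By
(a), the terms with $\sum|U_i|>2k$ are $O(\rho\delta_k)\|f\|_2$. The remaining terms
are the ordered partitions of $T$. In these we may replace $\nu_0$ by $\nu_1$, and
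$\kappa_U$ by $\lambda_{|U|}q_U$, with the same error. As $K$ is arbitrary,
$$
\la f\epsilon_T\ra=\la f(\lambda_{2k}q_T+S_T)\ra+o(\delta_k)\|f\|_2 .
$$
We apply this to the two identities
\begin{align*}
\la\phi q_T^2\ra&=N^{-1}\la\phi\ra+\la\hat\phi\hat q_T\epsilon_T\ra+O(N^{-2/3}\delta_k),\\
\la S_Tq_T\ra&=\la\hat S_T\epsilon_T\ra+O(\rho/N),
\end{align*}
which come from the symmetry between sites, and obtain (\ref{m1}) and (\ref{m2}).

(b) Take $T=\{1,2\}$, $k=p=2$ and $l=3$. Up to $O(\rho\delta_2)\|f\|_2$, the sum in
(\ref{iter}) is $\nu_0(f\kappa_{12})+\sum^*_c\la fq_{1c}q_{2c}\ra$. Apply
(\ref{iter}) also to $f\kappa_{12}$, with $T=\emptyset$, $l=2$ and $p=4$. There is no
term $j=1$, so $\nu_0(f\kappa_{12})$ equals $\la f\kappa_{12}\ra$ up to the same
error. Thus
\begin{equation}\label{pair}
\la f\epsilon_1\epsilon_2\ra=\la f(x+\lambda q_{12})\ra
+\ssum_{c\ne1,2}\la fq_{1c}q_{2c}\ra+o(\delta_2)\|f\|_2 .
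\end{equation}
In the SK model only pairs occur, and the error is $O(\rho^3)\|f\|_2$. Now insert in
$\la\phi q_{12}\ra=\la\phi\epsilon_1\epsilon_2\ra$ the Taylor formula
\begin{equation}\label{taylor}
\phi=\hat\phi+\frac1N\sum_{a<b}\epsilon_a\epsilon_b\,\partial_{ab}\hat\phi+O(\rho^{d+4})
\qquad\hbox{in }L^1 .
\end{equation}
The term $\hat\phi$ is handled by (\ref{pair}). The pair $ab=12$ gives the first term
of (\ref{sd}). The other pairs give zero under $\nu_0$, and so contribute
$O(\rho^d/N)$. $\Box$

\section{The equation of state and the sign of the overlap}\label{state}

In this section we assume (\ref{R}) together with
\begin{equation}\label{log}
Nq_*^3/\ln N\to\infty ,
\end{equation}
so that $\rho$ and $q_*$ are comparable. We write $M_1=\la q\ra$, $M_2=\la q^2\ra$ and
$$
\mathcal F=-\tfrac12\tau q_*^2-\tfrac12xq_*+\tfrac13q_*^3=\tfrac12\tau q_*^2-\tfrac23q_*^3 .
$$

\subsection{The infinitesimal field and a differential inequality}

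\begin{proposition}\label{free}
In the SK model, $F=N\mathcal F+o(N\rho^3)$. Moreover, for every $\eta>0$ there is
$c>0$ such that eventually
$\PP(|\ln Z-N\mathcal F|\ge\eta N\rho^3)\le e^{-cN\rho^3}$.
\end{proposition}
\pf Lemma \ref{frac} with $p=q_*$ gives, for each fixed $m$,
\begin{equation}\label{up}
m^{-1}\ln\E Z^m\le N\mathcal F+(Cm+o(1))N\rho^3 ,
\end{equation}
with $C$ independent of $m$. Taking $m$ small proves the upper bound on $F$ and the
bound on the upper tail.

For the lower bound, consider any SK model with $|\tau'|+\sqrt{x'}\le C\rho$, whose
field variance is split as $x'=x_0+h^2/N$. We realize the second part as a term $hX$
in the exponent, with $X=N^{-1/2}\sum_ig_i'\sigma_i$ and new Gaussians $g_i'$.
Integration by parts gives
$$
\la X\ra=h(1-M_1),\qquad\la X^2\ra=1+h^2\big(1-2M_1-M_2+2\la q_{13}q_{23}\ra\big).
$$
Since $\partial_h\la X\ra=\la X^2\ra-\E\,\Omega(X)^2$, we get
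$$
0\le{\rm Var}\,\Omega(X)=h^2\big(2\la q_{13}q_{23}\ra-M_2-M_1^2\big)+\partial_h(hM_1).
$$
This is a one-sided version, at finite $N$, of the first identity of Guerra and
Ghirlanda \cite{gue96,gg}. By (\ref{sd}) with $\phi=1$, we also have
$2\la q_{13}q_{23}\ra=x'+2\tau'M_1+O(\rho^3)$. Hence
\begin{equation}\label{diffineq}
M_2\le x'+2\tau'M_1-M_1^2+h^{-2}\partial_h(hM_1)+C\rho^3 .
\end{equation}

Let $\ell=q_*-\tau\ge0$ and follow the segment $\tau'=p-\ell$, $x_0=2\ell p$, for
$0\le p\le q_*$. By (\ref{eos}) it ends at $(\tau,x)$. By (\ref{dF}),
(\ref{diffineq}) and $2pM_1-M_1^2\le p^2$,
$$
-\frac2N\frac{\partial F}{\partial p}=M_2+2\ell M_1
\le2\ell p+p^2+\frac{h^2}N+\frac{\partial_h(hM_1)}{h^2}+C\rho^3 .
$$
Average over $h\in[0,h_0]$ with density $3h^2/h_0^3$, where $h_0^4=N\rho$. The two
terms containing $h$ become at most
$$
h_0^2/N+C\rho/h_0^2\le C\sqrt{\rho/N}=o(\rho^2).
$$
The main terms integrate to $\ell q_*^2+q_*^3/3=-2\mathcal F$. At both ends of the
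segment, removing the extra field changes $F$ by at most $Ch_0^2\rho=o(N\rho^3)$. At
the initial point $\tau'\le0$ and $x_0=0$, so $F\ge-C\ln N$ there, by Lemma
\ref{crit} and the monotonicity in $\lambda$. This proves the lower bound.

Finally, (\ref{up}) implies $\E(\ln Z-N\mathcal F)_+=o(N\rho^3)$. Given the value of
$F$, it follows that $\ln Z-N\mathcal F$ is $o(N\rho^3)$ in $L^1$. So
$\mu=N\mathcal F+o(N\rho^3)$, and (\ref{ehr}) gives the lower tail. $\Box$

\subsection{The modulus of the overlap}

\begin{proposition}\label{upper}
In every model, $\|(|q|-q_*)_+\|_p=o(q_*)$ for all $p$.
\end{proposition}
\pf We begin with the SK model. By (\ref{eos}), for $v\ge0$,
$$
G_0(q_*+v,\,q_*+v/2)=2\mathcal F-\tfrac12(q_*-\tau)v^2-\tfrac16v^3\le2\mathcal F-\tfrac16v^3 .
$$
Fix $\eta>0$, take $K$ from (\ref{far}) with $L=1$, and let
$q_*+\eta\rho\le r\le K\rho$. In this range $G_m\le G_0+Cm\rho^3$. Use Lemma
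\ref{frac} with a small $m$, Markov's inequality and Proposition \ref{free}. Outside
an event of probability $e^{-cN\rho^3}$ they give
$$
\ln W_r\le N(2\mathcal F-\eta^3\rho^3/12),\qquad\ln Z^2\ge N(2\mathcal F-\eta^3\rho^3/24).
$$
By (\ref{log}) we may sum over $r$, and obtain
$\la{\bf 1}_{q_*+\eta\rho\le q\le K\rho}\ra\le e^{-cN\rho^3}$ with a smaller $c$. Put
$u=\min(1,c/K)\rho^2$. The odd moments of $q$ are nonnegative by (\ref{mono}), so
$$
\la\cosh(Nuq)\ra^{\rm SK}\le\la e^{Nuq}\ra^{\rm SK}\le3e^{Nu(q_*+\eta\rho)}.
$$
By Corollary \ref{compare}, the bound on $\la\cosh(Nuq)\ra$ holds in every model up
to a factor $e^{C(1+N\rho^4)}=e^{o(Nu\rho)}$. Hence
$\la{\bf 1}_{|q|\ge q_*+2\eta\rho}\ra\to0$. We conclude with the moment bounds of
Proposition \ref{tail}. $\Box$

For the rest of this section we also assume that
\begin{equation}\label{alt}
\hbox{either the model is SK,}\qquad\hbox{or }\liminf N\rho^4>0 .
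\end{equation}
In both cases the error in (\ref{sd}) is $o(\rho^{d+2})$.

\begin{proposition}\label{modulus}
If $\liminf x/q_*^2>0$, then $q/q_*\to1$ in probability. If $x=o(q_*^2)$, then
$q_*\sim\tau$, and both $|q|/\tau$ and $q_{12}q_{23}q_{13}/\tau^3$ tend to $1$ in
probability.
\end{proposition}
\pf Let $\Gamma$ be the positive semidefinite matrix $\Omega(\sigma_i\sigma_j)/N$.
The trace of $\Gamma^j$ is the Gibbs average of a cycle of $j$ overlaps.

{\em Strong field.} The vector $v=\Omega(\sigma)/\sqrt N$ has $|v|^2=\Omega(q)$, and
$$
\Omega(q_{13}q_{23})=v\cdot\Gamma v\le\Omega(q^2)^{1/2}\,\Omega(q).
$$
By Proposition \ref{upper} and (\ref{sd}) with $\phi=1$, we get
$x+2\tau M_1\le2q_*M_1+o(q_*^2)$. By (\ref{eos}) this reads
$x(1-M_1/q_*)\le o(q_*^2)$. So $M_1\ge(1-o(1))q_*$, and Proposition \ref{upper}
forces $q/q_*\to1$.

{\em Weak field.} Here $q_*\sim\tau$ by (\ref{eos}), and (\ref{sd}) with $\phi=q$ gives
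\begin{equation}\label{triangle}
\E\tr\Gamma^3=\la q_{12}q_{23}q_{13}\ra=\tau M_2+o(\tau^3).
\end{equation}
In view of Proposition \ref{upper}, both claims follow from
\begin{equation}\label{goal}
M_2\ge(1-o(1))\tau^2 .
\end{equation}

{\em Proof of (\ref{goal}) in the SK model.} We show that $F$ is concave in
$\beta=\sqrt\lambda$. (A similar concavity, in the variance of a field, is used in
\cite{oned}.) Under $\la\cdot\ra$ and given $\sigma$, the disorder has a density
proportional to $B(\sigma)/Z$ with respect to the Gaussian measure. This density is
log-concave, so $H(\sigma)$ has conditional variance at most $N/2$. The change of
variables $g_{ij}\to\sigma_i\sigma_jg_{ij}$, $g_i\to\sigma_ig_i$ shows that its
conditional mean does not depend on $\sigma$. Therefore
$$
\partial_\beta^2F=\E[\Omega(H^2)-\Omega(H)^2]-N/2\le\la H^2\ra-\la H\ra^2-N/2\le0 .
$$
Now $\partial_\beta F=-N\beta M_2/2$. By Proposition \ref{free}, the free energy is
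asymptotic to $-N\tau'^3/6$ both at $\tau'=\tau$ and at $\tau'=(1-\eta)\tau$.
Comparing the derivative with the chord and letting $\eta\to0$ proves (\ref{goal}).
In particular $\partial_\lambda F^{\rm SK}\sim-N\tau^2/4$.

{\em Proof of (\ref{goal}) when $\liminf N\tau^4>0$.} Concavity is no longer
available, so we compute $F$ to one more order. By Proposition \ref{upper},
(\ref{triangle}) and $\tr\Gamma^2(\Gamma-\tau)^2\ge0$,
$$
\tau^2M_2-o(\tau^4)\le\E\tr\Gamma^4\le\E(\tr\Gamma^2)^2\le\tau^2M_2+o(\tau^4).
$$
Hence
$\la S_{1234}^2\ra=\lambda^4\,\E[3(\tr\Gamma^2)^2+6\tr\Gamma^4]=9\tau^2M_2+o(\tau^4)$.
For even $k\ge4$, equations (\ref{m1}) and (\ref{m2}) now give
$$
\la q_{1\dots k}^2\ra=\frac1{N(1-\lambda_k)}
+{\bf 1}_{k=4}\frac{9\tau^2M_2}{(1-\lambda_4)^2}+o(\tau^4).
$$
By (\ref{mono}) the left side is at most $C\tau^4$ uniformly in $k$, so we may insert
this in (\ref{dF}). We do so along the models with Poisson part $s\Pi$, choosing the
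Gaussian part so that
$$
\lambda(1)=\lambda,\qquad\dot\lambda(s)=-\frac{9\lambda_4\tau^2}{2(1-s\lambda_4)^2}.
$$
This is possible because $\lambda(s)\ge\lambda$. The unknown quantity $M_2$ cancels
from $dF/ds$, and we find
\begin{equation}\label{shift}
F=F^{\rm SK}\Big(\lambda+\frac{9\lambda_4\tau^2}{2(1-\lambda_4)},\,x\Big)
+\sum_{k=4,6,\dots}\frac{\ln(1-\lambda_k)}{2k}+o(N\tau^4).
\end{equation}

Multiply $\sqrt\gamma$ and all the $J_e$ by $1+v$, and call $F(v)$ the free energy.
At $v=0$ the derivative $\lambda'$ of $\lambda$ is bounded, and
$\lambda'\ge2(\lambda-\lambda_4)\ge c$. Take $v=\eta\tau^2$. Formula (\ref{shift})
at the two points, together with the slope of $F^{\rm SK}$ found above, gives
$$
F(v)-F(0)=-\tfrac14N\lambda'\tau^2v+o(N\tau^4).
$$
Without its normalizing factors, $\ln Z$ is convex in $v$. So $F''\ge-CN$ by
(\ref{A}). Also $F'(0)=-\frac14N\lambda'M_2+O(N\tau^4)$ by (\ref{dF}). The inequality
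$F(v)-F(0)\ge vF'(0)-CNv^2$ then gives $M_2\ge(1-C\eta-o(1))\tau^2$, and $\eta$ is
arbitrary. $\Box$

\subsection{The transition to positive overlaps}

\noindent{\bf Proof of Theorem \ref{main} under (\ref{log}) and (\ref{alt})}\
By Proposition \ref{tail} it is enough to prove convergence in law, and we may pass
to subsequences. In the strong field case $y=\infty$, and Proposition \ref{modulus} is
the claim. So let $x=o(\tau^2)$.

Split $x=x_0+x_1$ with $Nx_1\tau\to y_1^2<\infty$, and let $\Omega$ and
$\la\cdot\ra$ refer to the field $x_0$. Sample a reference replica $\sigma^0$, and
let $s(\sigma)=\pm1$ be the sign of the overlap of $\sigma$ with it. We regard
$\sigma^0$ as part of the disorder and write $s_a=s(\sigma^a)$. By Proposition
\ref{modulus},
\begin{equation}\label{two}
q_{12}/\tau-s_1s_2\to0\qquad\hbox{in probability.}
\end{equation}

Let $\zeta(\sigma)=\sqrt{x_1}\sum_ig_i'\sigma_i$ be the remaining field, let $\E'$ be
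the average over $g'$, and put $\bar\zeta=\Omega(s\zeta)$. Define
$$
Y(\sigma)=e^{\zeta(\sigma)-Nx_1/2},\qquad
\bar Y(\sigma)=e^{s(\sigma)\bar\zeta-\E'\bar\zeta^2/2}.
$$
By (\ref{two}), each of the covariances
$$
\E'\zeta(\sigma^1)\zeta(\sigma^2),\qquad s_2\,\E'\zeta(\sigma^1)\bar\zeta,\qquad
s_1s_2\,\E'\bar\zeta^2
$$
equals $y_1^2s_1s_2+o(1)$ in probability. Their exponentials are uniformly
integrable, because (\ref{far}) bounds $\la e^{K|q|/\tau}\ra$ for every fixed $K$.
Expanding the square, we conclude that
$$
\E\,\big[\Omega\big((Y-\bar Y){\bf 1}_{s=\pm1}\big)^2\big]\to0 .
$$
So $\Omega(Y)$ is bounded away from zero in probability. Moreover, under the Gibbs
measure with the full field $x$, the mean of $s$ is $\tanh(\xi+\bar\zeta)+o(1)$,
where $\xi\in[-\infty,\infty]$ is defined by $\tanh\xi=\Omega(s)$. Given the old
disorder, $\bar\zeta$ is centered Gaussian with variance $y_1^2+o(1)$.

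Relation (\ref{two}) survives the addition of the field. Indeed, a set $\mathcal N$
of pairs with $\la{\bf 1}_{\mathcal N}\ra\to0$ satisfies
$\E\Omega(Y(\sigma^1)Y(\sigma^2){\bf 1}_{\mathcal N})
=\la e^{Nx_1q}{\bf 1}_{\mathcal N}\ra\to0$.

If $y<\infty$, take $x_0=0$. Then $\xi\to0$ by the spin-flip symmetry, and we obtain
the claimed limit. If $y=\infty$, any $y_1$ is allowed. Whatever $\xi$ is, the event
$|\xi+\bar\zeta|\le\sqrt{y_1}$ has probability at most $C/\sqrt{y_1}+o(1)$. Letting
$y_1\to\infty$ gives $q/\tau\to1$. $\Box$

\section{Critical indices}\label{indices}

\subsection{Down to the critical window}

To remove (\ref{log}), we show that the size of the system can be changed if $\tau$
and $x$ are rescaled.

\begin{lemma}\label{size}
Let $\phi$ be a monomial of degree $d$. Let $I_N=N^{d/3}\la\phi\ra$ in the SK model
with $\tau=\bar\tau N^{-1/3}$ and $x=\bar xN^{-2/3}$. Then, uniformly in
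$\bar\tau,\bar x$ as long as $\rho$ is small,
$$
|I_N-I_{N-1}|\le CN^{d/3}\rho^{d+4}.
$$
\end{lemma}
\pf Write $\approx$ for equality up to $O(\rho^{d+4})$. In the system of size $N$ put
$$
A_0=\frac dN\la\phi\ra,\qquad A_j=\ssum_{a<b}\la\phi q_{ab}^j\ra\quad(j=1,2),\qquad
A_3=\ssum_{a<b<c}\la\phi q_{ab}q_{bc}q_{ac}\ra .
$$
By (\ref{taylor}), (\ref{pair}) and Euler's identity,
$\la\phi\ra\approx\la\hat\phi\ra+A_0$.

Expand $\nu_t(\hat\phi)$ to third order at $t=0$ by means of (\ref{cav}). The first
derivative vanishes, the second selects the repeated pairs, and the third selects the
triangles. In particular $\nu_0(\hat\psi)=\la\psi\ra+O(\rho^{e+2})$ for a monomial
$\psi$ of degree $e$. This gives
$$
\la\phi\ra\approx\nu_0(\hat\phi)+A_0+xA_1+\tfrac12\lambda^2A_2+A_3 .
$$
Now $\nu_0$ describes $N-1$ spins with parameters $\lambda(1-1/N)$ and $x$. To reach
the parameters of $I_{N-1}$ we must increase them by $(\lambda+\frac23\tau)/N$ and
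$\frac23x/N$, up to $O(N^{-2})$. The change in the normalization of the overlaps adds
a factor $(N/(N-1))^{2d/3}$. By (\ref{stream}),
$$
N^{-d/3}I_{N-1}\approx\nu_0(\hat\phi)+\tfrac23A_0+\tfrac23xA_1
+(\tfrac12\lambda+\tfrac13\tau)A_2 .
$$
Subtracting, we find
$$
3N^{-d/3}(I_N-I_{N-1})\approx A_0+xA_1+2\tau A_2+3A_3 .
$$
Finally, write (\ref{sd}) for the pair $ab$ and the monomial $\phi q_{ab}$, and take
the starred sum over the pairs. The terms $\la\phi\ra/N$ drop out because
$\binom02=0$. What remains is exactly $A_0+xA_1+2\tau A_2+3A_3\approx0$. $\Box$

\medskip
\noindent{\bf End of the proof of Theorem \ref{main}}\
Passing to subsequences, two cases are left.

{\em The SK model with $Nq_*^3=O(\ln N)$.} Put $\Lambda=N^{1/3}q_*\to\infty$ and
$N'=\lceil e^\Lambda\rceil$, so that eventually $N'\le N$. Change the size from $N$
to $N'$, keeping $\bar\tau$ and $\bar x$ fixed. This preserves $\Lambda$ and $Nxq_*$,
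and $\rho$ stays uniformly small. The new sequence satisfies (\ref{R}) and
(\ref{log}), so the theorem holds for it. By Lemma \ref{size},
$$
|I_N-I_{N'}|\le C\sum_{n>N'}n^{-4/3}(\Lambda+\ln n)^{d+4}\to0 .
$$
Thus the moments $I_N/\Lambda^d$ have the claimed limits. These determine the
limiting law, which has bounded support.

{\em A general model with $N\rho^4\to0$.} Let $\phi$ be a bounded Lipschitz function of
finitely many $q_{ab}/q_*$. Then $|\phi-\hat\phi|\le C/(Nq_*)\le CN^{-2/3}$. Along
(\ref{path}), equation (\ref{m1}) gives
$$
N\la\phi q_T^2\ra=\frac{\la\phi\ra}{1-s\lambda_{|T|}}+o(1),\qquad|T|\ge4,
$$
and the left side is bounded uniformly in $T$. The main term depends only on $|T|$,
so its starred sum is zero. By (\ref{stream}) and (\ref{gap}),
$\la\phi\ra-\la\phi\ra^{\rm SK}\to0$, which proves convergence in law. Corollary
\ref{compare}, with $w=1+(q/q_*)^p$ and $p$ even, shows that all the moments are
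bounded. Hence they converge too. $\Box$

\medskip
The condition $Nq_*^3\to\infty$ cannot be weakened, already in the SK model. Suppose
that $Nq_*^3$ has a finite positive limit, the rest of (\ref{R}) being unchanged. If
$|q|/q_*\to1$ in every $L^p$, then (\ref{sd}) applied to $q^3-q_*^2q$ gives
$2q_*^2/N=o(q_*^5)$, which is false.

\subsection{The multi-overlaps}

\noindent{\bf Proof of Theorem \ref{multi}}\
We may pass to subsequences. For $k\ge2$, $\delta_k$ is comparable to
$q_*^k+N^{-1/2}$, and $c_k$ is bounded above and below. Let $Q_U$ be the product of
the $q_{ab}$ over some pairing of $U$. By Theorem \ref{main},
$\la Q_U^2\ra\sim q_*^{|U|}$, and a change of pairing alters $Q_U$ by
$o(q_*^{|U|/2})$ in every $L^p$.

We argue by induction on $k$, the second claim being trivial for $k=1$. Let
$|T|=2k$. We first note that
\begin{equation}\label{ST}
\|S_T-(1-\lambda_{2k})c_kQ_T\|_2=o(\delta_k).
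\end{equation}
If $Nq_*^{2k-2}\to\infty$, this follows from the induction hypothesis and the
definition of $c_k$. If $Nq_*^{2k-2}$ is bounded, both $S_T$ and $Q_T$ are
$o(N^{-1/2})$ in $L^2$.

Put $\bar S=S_T/(1-\lambda_{2k})$. Equations (\ref{m1}) and (\ref{m2}) show that
$\la q_T^2\ra-\la\bar S^2\ra$ and $\|q_T-\bar S\|_2^2$ are both equal to
$$
\frac1{N(1-\lambda_{2k})}+o(\delta_k^2).
$$
With (\ref{ST}) this proves the first claim, and the second one for $p=2$. Larger
values of $p$ follow by interpolation with Proposition \ref{expansion}(a). $\Box$

\section{Conclusions and Outlook}\label{final}

Under (\ref{A}) and (\ref{R}), a dense or diluted spin glass consists, to leading
order, of two opposite states with self-overlap $q_*$. A Gaussian field selects one of
them when its variance crosses the scale $1/(Nq_*)$. The filled monomials do not feel
this selection, while all the other monomials record it through the moments of
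$\tanh(yz)$. Dilution has no effect on the leading behavior of the two-replica
overlaps, but it changes the amplitudes of the multi-overlaps.

Our statements concern the leading order only. They are compatible with replica
symmetry breaking, which occurs in the SK model in zero field at every fixed $\tau>0$
\cite{lop}, and they show that it cannot be seen at this order. Finding the size at
which it becomes visible in the corrections is a natural next problem. We have also
not treated uniform fields, graphs with prescribed degrees, or the approach
$\lambda_4\to1$ to the percolation point, where (\ref{gap}) fails.

\end{document}
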